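\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{LocalTrim: The Optimal Error Floor for Distributed Learning\\ with Arbitrary Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
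Local methods such as LocalNewton communicate rarely, but their guarantees stop at an error floor of order $1/\sqrt s$, where $s$ is the number of samples per worker. The known fast methods that pass this floor need smoothness together with good conditioning, incoherence or similar Hessians. We determine the floor when nothing is assumed beyond convexity and a random partition of the data. In dimension $d$ it is $d/s$, up to logarithmic factors. Our algorithm, LocalTrim, uses $\tilde O(\log(1/\epsilon))$ rounds, and each worker sends one vector per round. Its output minimizes, to accuracy $\epsilon$, a reweighting of the training set that moves only an $\tilde O(d/s)$ fraction of the total weight. This guarantee is affine invariant, it covers non-smooth losses, and the Lipschitz constant and the diameter of the domain enter only through logarithms. Conversely, we prove that no protocol with polylogarithmically many rounds improves on $d/s$ by more than logarithmic factors, even with unlimited local computation and messages of any polynomial length.
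\end{abstract}

\section{Introduction}

When a model is trained on $K$ machines that each hold $s$ of the $n$ samples, the running time is often decided by how many times the machines must synchronize. This is so in federated and serverless systems, where a round of communication can cost far more than the computation between two rounds. One would like to spend local computation freely, communicate in very few rounds, and keep each message about as long as the model.

Gupta et al.\ \cite{ln} proposed LocalNewton for this regime. The workers take Newton steps on their own data and occasionally average their models. For a smooth, strongly convex objective and a random partition, their analysis stops at an error floor of order $1/\sqrt s$, and its rate degrades polynomially with the condition number. To pass the floor they hand over to GIANT \cite{giant}, whose fast rate requires incoherent data and, for non-quadratic losses, a start near the optimum. They ask for better rates, with or without a floor, and note that the trade-off between communication and local computation is not understood.

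We ask what the floor really is. Suppose we insist on the main promise of Newton-type methods: a number of rounds that is essentially independent of conditioning. How low can \emph{any} algorithm push the floor, and what must be assumed about the losses?

Without assumptions on scale, the error has to be measured in a scale-free way. We use backward error. A model has backward error $\zeta$ if it solves the training problem to high accuracy once a $\zeta$ fraction of the sample weight has been moved. For example, when the task is to compute a median, the backward error is essentially the relative error in rank, and a local median has backward error of order $1/\sqrt s$. Bounds on the training loss follow from a bound on the backward error in one line.

{\bf Our contributions.} We propose LocalTrim and prove that its floor is optimal up to logarithmic factors.

1. \emph{A floor of $\tilde O(d/s)$ for every convex problem}: The output is an $\epsilon$-minimizer of the training set after a reweighting that amounts to $\tilde O(d)$ samples per worker (Theorem~\ref{thm:main}). We assume no smoothness, strong convexity, self-concordance, incoherence or statistical model.

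2. \emph{A universal linear rate}: The accuracy $\epsilon$ is halved in every stage, and a stage takes $O(\log^2(d\log n))$ rounds. The scale of the problem affects the rounds and the floor only through logarithms.

3. \emph{Light communication}: A worker only returns sums of gradients. One machine solves convex programs on its own data and draws random points from convex sets. Only that machine's data has to be a random sample.

4. \emph{Training loss}: For losses with values in $[0,1]$ the excess training loss is $\tilde O(d/s)$. For $\Gamma$-Lipschitz losses with a $\kappa$-strongly convex average it is $\tilde O(\Gamma^2d^2/(\kappa s^2))$ (Corollary~\ref{cor}).

5. \emph{Optimality}: Every protocol with polylogarithmically many rounds and polynomially long messages has a floor of $\tilde\Omega(d/s)$, both in backward error and in training loss for $[0,1]$-valued losses (Theorem~\ref{thm:lower}).

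{\bf Related Work.} One-shot averaging beats a single machine under higher-order smoothness \cite{zdw}, but not in general \cite{dane}. Correcting a local loss by a linear term is the idea of DANE \cite{dane}, and versions with a single solving machine appear in \cite{jly,spag}. These methods, like DiSCO \cite{disco}, GIANT \cite{giant} and distributed SVRG \cite{dsvrg}, treat smooth losses. Their guarantees depend polynomially on a condition number, a coherence or a similarity parameter, through either the rounds or the required $s$. For general non-smooth losses, the known methods take $\mathrm{poly}(1/\epsilon)$ rounds \cite{scaman}, or order $d\log(1/\epsilon)$ rounds by cutting planes. Fewer rounds suffice for special losses under assumptions on the noise density \cite{chen}. Arjevani and Shamir \cite{as} leave open what similar data can offer for non-smooth losses. Their multi-round lower bounds restrict the algorithm and do not cover random partitions.

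The closest precedents for our guarantee concern constraints. The optimum of a convex program over $s$ sampled constraints violates an $O(d/s)$ fraction of the others on average \cite{clarkson,cc}, and this underlies distributed linear programming in $O(d)$ rounds \cite{akz}. For a sum of losses, sampling alone does not give $d/s$, as the median shows. To our knowledge, Theorem~\ref{thm:main} is the first result that attains this rate for sums in polylogarithmically many rounds. Judging a model by how much data must change to make it optimal is the idea behind inverse sensitivity \cite{ad}, and is related to regression depth \cite{rh}.

Our proof borrows several ideas. Carmon, Livni and Yehudayoff \cite{cly} used the fact that truncated Bregman divergences, being nonnegative, concentrate at rate $d/s$. Fresh samples for each stage were used in \cite{dsvrg}. Our covering bound is a volumetric form of the dual Sudakov argument; see \cite{blm}. The trimming procedure was suggested by the principle that a convex family of random variables that is bounded in probability has controlled tails outside a small exceptional set \cite{nikishin,bs}. The lower bound is a reduction from a theorem of Viola and Wigderson \cite{vw}.

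\section{Problem Formulation}

{\bf Notation.} Vectors are bold and $\|\cdot\|$ is the Euclidean norm. We write $a_+=\max\{a,0\}$, and $[a]_\tau=\max\{-\tau,\min\{a,\tau\}\}$ for $a$ clipped at $\pm\tau$. For a quantity $\psi=(\psi_j)_{j\in[n]}$ indexed by samples, $P\psi$ is its average over $[n]$, and $P_S\psi$ is its average over a multiset $S$. The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides logarithmic factors.

{\bf Problem Setup.} Let $\W\subset\R^d$ be a known convex body. We consider
\[
\min_{\w\in\W}\Big\{f(\w)\triangleq\frac1n\sum_{j=1}^n f_j(\w)\Big\},
\]
where the $f_j$ are convex. The optimal value is $f^*$. The dataset is fixed and arbitrary.

\begin{definition}
A point $\w\in\W$ is a $(\zeta,\epsilon)$-solution if there is a probability vector $q$ on $[n]$ with
\[
\sum_{j=1}^n\Big|q_j-\frac1n\Big|\le\zeta
\qquad\text{and}\qquad
\sum_{j=1}^n q_jf_j(\w)\le\min_{\x\in\W}\sum_{j=1}^n q_jf_j(\x)+\epsilon .
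\]
\end{definition}

This notion is unchanged by invertible affine changes of variables. We think of $\epsilon$ as machine precision and of $\zeta$ as the error floor.

{\bf Data distribution at each worker.} As in \cite{ln}, the $n=Ks$ samples are split uniformly at random into $K$ parts of size $s$. Worker~1 also acts as the master. In one round the master broadcasts a message and every worker replies. Probabilities refer to the partition and to the coins of the algorithm.

\section{Algorithms}\label{sec:alg}

Let the losses be $\Gamma$-Lipschitz on $\W$, and let $\W$ have diameter at most $D$. Fix an accuracy $0<\epsilon\le\Gamma D$ and a failure probability $0<\delta<1$. With $C_0$ a large universal constant, set
\begin{equation}\label{eq:par}
\Lambda=C_0\log\frac{2nd\,\Gamma D}{\epsilon\delta},\qquad
\eta=\frac{d\Lambda^{15}}{s},\qquad
T=\Big\lceil\log_2\frac{2s\Gamma D}{\epsilon}\Big\rceil,\qquad
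J=\lceil\log_2H\rceil,
\end{equation}
where $H=60\,d\log_2(2n)$. Then $T,J\le\Lambda/2$. We assume $\eta\le1/4$. Two preparations are needed.

\emph{Smoothing.} Extend each $f_j$ to a convex $\Gamma$-Lipschitz function on $\R^d$, and replace it by its Moreau envelope with parameter $\epsilon/(2\Gamma^2)$. This lowers its values by at most $\epsilon/4$, keeps it $\Gamma$-Lipschitz, and makes its gradient $(2\Gamma^2/\epsilon)$-Lipschitz. A $(\zeta,\epsilon/2)$-solution for the envelopes is a $(\zeta,\epsilon)$-solution for the original losses. In the algorithm and its analysis, $f_j$ denotes the envelope.

\emph{Batches.} The master turns its data into $s$ independent uniform draws from $[n]$. If it has drawn $r$ distinct samples so far, then with probability $r/n$ it repeats one of these at random. Otherwise it takes a random unused sample of its own. A \emph{fresh batch} consists of the next $m=\lfloor s/\Lambda^3\rfloor$ draws. The algorithm uses $1+T(J^2+2)\le\Lambda^3$ batches.

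\subsection{LocalTrim}

A \emph{model} is a triple $(\bc,S,U)$. Here $\bc\in\R^d$ is a correction, $S$ is a batch, and $U$ is a set of samples containing $S$. For an anchor $\w\in\W$ and a width $\tau>0$, the model defines the local objective
\begin{equation}\label{eq:model}
F(\x;\w,\tau)=\ip{\bc}{\x-\w}+P_S\max\{f_j(\x)-f_j(\w),\,-\tau\}
\end{equation}
on the domain $\{\x\in\W: f_j(\x)\le f_j(\w)+\tau\text{ for all }j\in U\}$, and $F=+\infty$ elsewhere. So no sample in $U$ may get worse by more than $\tau$, and no sample is credited with a gain above $\tau$. This is a trust region measured in losses, and it needs no norm on $\R^d$.

The function $F(\cdot;\w,\tau)$ is convex, is continuous on its domain, and vanishes at $\w$. It is nonincreasing in $\tau$, and directly from the definition,
\begin{equation}\label{eq:sub}
F(\x;\w,\tau+\sigma)\le F(\w';\w,\tau)+F(\x;\w',\sigma).
\end{equation}
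Algorithm~\ref{alg:main} repeatedly updates the model, halves the width and minimizes.

\begin{algorithm}[ht]
\caption{LocalTrim}\label{alg:main}
{\bf Initialization}: $\tau_0=s\Gamma D$; any $\w_{-1}\in\W$; the model $(\mathbf 0,S_0,U_0)$, where $S_0=U_0$ is a fresh batch\\
\For{$t=0$ \KwTo $T$}{
Let $F_t$ be the local objective of the model $(\bc_t,S_t,U_t)$\\
Compute $\w_t\in\arg\min_{\x}F_t(\x;\w_{t-1},\tau_t)$\\
\lIf{$t=T$}{\Return $\w_T$}
Set $\K_t=\{\x:F_t(\x;\w_t,\tau_t)\le\eta\tau_t\}$\\
Obtain $(\bc_{t+1},S_{t+1},U_{t+1})$ from Algorithm~\ref{alg:corr} with input $(\w_t,\tau_t,\K_t,U_t)$\\
Set $\tau_{t+1}=\tau_t/2$
}
\end{algorithm}

\subsection{The Trimmed Correction}

{\bf Motivating Example.} The usual correction is the global gradient minus the local one. It can fail completely. Let $\W=[-1,1]$, $f_1(w)=n|w|$, and $f_j(w)=w^2/2$ for $j\ge2$. Suppose the master does not hold $f_1$. From $w=1$, the minimizer of its corrected loss is close to $-1$, and the iterates then jump between the two ends of $\W$. Yet every reweighting of the data is minimized at $0$. The cause is one large gradient whose curvature the master cannot see. Such gradients must be left out of the correction, and in high dimension they must be found without communicating a $d\times d$ matrix.

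Algorithm~\ref{alg:corr} finds them with a few test directions. Each sample carries a flag $\theta_j\in\{0,1\}$ and a scaled gradient $\g_j\approx\nabla f_j(\w)/\tau$. To \emph{test} a vector $\z$, the master includes it in its next broadcast, and every worker sets $\theta_j=0$ for its samples with $|\ip{\g_j}{\z}|>5/2$. The first tests are random. The later ones are chosen to expose groups of large gradients that random directions miss.

\begin{algorithm}[ht]
\caption{Trimmed correction}\label{alg:corr}
\SetKwInOut{Input}{Input}
\Input{Anchor $\w$; width $\tau$; convex body $\K\ni\w$; set of samples $U$}
Set $\theta_j=1$ for all $j$, and $V=\K-\w$\\
Test $\lceil\Lambda\rceil$ independent uniform points of $V$\\
Draw a fresh batch $S^\circ$ and set $V^\circ=\{\bv\in V: f_j(\w+\bv)\le f_j(\w)+\tau\text{ for all }j\in S^\circ\}$\\
\For{phase $=1$ \KwTo $J$}{
\For{$i=0$ \KwTo $J-1$}{
Gather $\bar\g=P[\theta_j\g_j]$ in one round, and draw a fresh batch $S$\\
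With $a_i=4+3(J-i)$, let $\z_i$ maximize over $\z\in2^{-i-1}V^\circ$ the concave function
$\widehat B_i(\z)=-\ip{\bar\g}{\z}-P_S\big[\theta_j(-\ip{\g_j}{\z}-a_i)_+\big]$\\
Test $\z_i$
}}
Gather $\bar\g=P[\theta_j\g_j]$ in one round, and draw a fresh batch $S$\\
\Return $\big(\tau(\bar\g-P_S[\theta_j\g_j]),\ S,\ U\cup S^\circ\cup S\big)$
\end{algorithm}

\emph{Finite precision.} The anchor is rounded and sent with the first tests. We define $\g_j$ as the gradient of $f_j/\tau$ at the rounded anchor, itself rounded to a fixed grid. Test vectors are rounded too. Since $\tau\ge\epsilon/4$ and $\eta\ge1/s$, using $O(\Lambda)$ bits per entry ensures that
\begin{equation}\label{eq:round}
\big|\ip{\g_j}{\bv}-\ip{\nabla f_j(\w)}{\bv}/\tau\big|\le\eta\qquad\text{whenever }\|\bv\|\le D,
\end{equation}
and that rounding a test vector changes $\ip{\g_j}{\z}$ by at most $1/2$. Thus a test removes every sample with $|\ip{\g_j}{\z}|>3$ and no sample with $|\ip{\g_j}{\z}|\le2$. Gradients are rounded sample by sample, so $\bar\g$ is exact and does not depend on the partition. Hence each fresh batch is independent of everything the master has computed before drawing it.

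\section{Convergence Guarantees}

{\bf Assumptions}: We use only the following.
\begin{enumerate}
\item Each loss is convex on $\W$.
\item Each loss is $\Gamma$-Lipschitz on $\W$, and $\W$ has diameter at most $D$.
\end{enumerate}
The second assumption matters only through the logarithms in \eqref{eq:par}.

For two points $\x,\w$, write $\Delta_j=f_j(\x)-f_j(\w)$ and define
\[
\varphi_j(\x;\w,\tau)=[\Delta_j]_\tau,\qquad
\rho_j(\x;\w,\tau)=\min\big\{|\Delta_j-\varphi_j|+|\Delta_j-\ip{\nabla f_j(\w)}{\x-\w}|,\ \tau\big\}.
\]
So $\varphi_j$ is the clipped change in loss, and $\rho_j$ measures how far the change is from being small and linear. On its domain, $F=\ip{\bc}{\x-\w}+P_S\varphi$.

The first lemma says that minimizing \eqref{eq:model} reweights the samples slightly, and that most losses are nearly linear around the minimizer.

\begin{lemma}\label{lem:dual}
Let $\w'$ minimize $F(\cdot;\w,\tau)$, with minimum value $-v\tau$.
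\begin{enumerate}
\item[(a)] There are $u_j\in[0,1]$ for $j\in S$ and $\nu_j\ge0$ for $j\in U$ such that $\w'$ minimizes
\[
A(\x)=\ip{\bc}{\x}+P_S[u_jf_j(\x)]+\sum_{j\in U}\nu_jf_j(\x)
\]
over $\W$. Moreover $\beta\triangleq P_S(1-u)+\sum_j\nu_j\le v$ and $A(\w)-A(\w')\le v\tau$.
\item[(b)] $F(\x;\w',\sigma)\ge-v\sigma$ for all $\x$ and all $\sigma>0$.
\item[(c)] If $v\le\eta$ and $F(\x;\w',\tau)\le\eta\tau$, then $P_S\,\rho(\x;\w',\tau)\le3\eta\tau$.
\end{enumerate}
The lemma holds for any multiset $S$, in particular for $S=U=[n]$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:aux}. \end{proof}

The second lemma is the main step. Put $\xi=\eta/\Lambda^2$. It says that the new model tracks the clipped global loss to accuracy $O(\xi\tau)$ on all of $\K$. A batch alone would give accuracy of order $\tau\sqrt{d/m}$.

\begin{lemma}\label{lem:corr}
Suppose that the input of Algorithm~\ref{alg:corr} satisfies
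\begin{equation}\label{eq:hyp}
P\rho(\x;\w,\tau)\le4\eta\tau\quad\text{and}\quad|P\varphi(\x;\w,\tau)|\le2\eta\tau\qquad\text{for all }\x\in\K .
\end{equation}
Let $F'$ be the local objective of the returned model. With probability at least $1-O(\Lambda^2)e^{-\Lambda/3}$,
\[
|F'(\x;\w,\tau)-P\varphi(\x;\w,\tau)|=O(\xi\tau)
\]
for all $\x\in\K$ in the domain of $F'(\cdot;\w,\tau)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:aux}. \end{proof}

\begin{theorem}[Upper bound]\label{thm:main}
Suppose Assumptions 1--2 hold and $\eta=d\Lambda^{15}/s\le1/4$. With probability at least $1-\delta$, LocalTrim returns a $(4\eta,\epsilon)$-solution. It uses
\[
T(J^2+1)=O\Big(\log\frac{2s\Gamma D}{\epsilon}\cdot\log^2\big(2d\log 2n\big)\Big)
\]
rounds. In each round every worker sends $O(d\Lambda)$ bits and the master broadcasts $O(d\Lambda^2)$ bits.
\end{theorem}
\begin{proof}
The full proof is in Appendix~\ref{app:main}. It has three steps.
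\begin{enumerate}
\item By Lemma~\ref{lem:dual}, most losses are nearly linear on $\K_t$, so Lemma~\ref{lem:corr} applies there.
\item The old and new models then agree on $\K_t$ up to $O(\xi\tau_t)$. So the reweighting grows only by an additive $O(\xi)$ when the width is halved, and it stays below $\eta$ for $T$ stages.
\item At the last stage we compare the model with the local objective built from all $n$ samples. Lemma~\ref{lem:dual}(a), applied to the latter, produces the weights $q$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
The proof uses the random partition only to supply the master's batches. The other samples may be spread over any number of workers in any way. The workers can also be stateless, since their flags are determined by the $O(\Lambda^2)$ vectors broadcast in the current stage.
\end{remark}

\begin{remark}
The master solves $O(\Lambda^3)$ convex programs in $\R^d$ and draws $O(\Lambda^2)$ uniform points from convex bodies. We treat both as exact local operations. Both have polynomial-time approximate versions, whose errors we do not track.
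\end{remark}

We next translate the theorem into bounds on the training loss.

\begin{corollary}\label{cor}
On the event of Theorem~\ref{thm:main}, the output $\w$ satisfies the following, where $\zeta=4\eta=\tilde O(d/s)$ and $\w^*$ is any minimizer of $f$.
\begin{enumerate}
\item[(a)] If the losses take values in $[0,1]$, then $f(\w)-f^*\le\epsilon+\zeta$.
\item[(b)] If $f_j(\w)=\ell_j(\mathbf a_j^\top\w)+r(\w)$ with $1$-Lipschitz $\ell_j$, as in logistic, hinge and quantile regression, then $f(\w)-f^*\le\epsilon+\zeta\max_j|\mathbf a_j^\top(\w-\w^*)|$.
\item[(c)] If $f$ is $\kappa$-strongly convex, then $f(\w)-f^*\le2\epsilon+2\zeta^2\Gamma^2/\kappa$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $G=f(\w)-f^*$. Since $q$ is a probability vector, for every constant $c$ we have
\[
G\le\epsilon+\sum_j\Big(\frac1n-q_j\Big)\big(f_j(\w)-f_j(\w^*)-c\big)\le\epsilon+\zeta\max_j|f_j(\w)-f_j(\w^*)-c| .
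\]
This gives (a) and (b). For (c), it gives $G\le\epsilon+\zeta\Gamma\sqrt{2G/\kappa}\le\epsilon+G/2+\zeta^2\Gamma^2/\kappa$.
\end{proof}

\begin{remark}
The analysis in \cite{ln} has an additive term of order $\Gamma^2/(\kappa\sqrt s)$. A single machine can guarantee order $\Gamma^2/(\kappa s)$, and part (c) improves on this once $s\gg d^2$. For $[0,1]$-valued losses a single machine guarantees $\tilde O(\sqrt{d/s})$, and part (a) squares this for all $s\gg d$. Up to logarithms, the floor then lies below the usual generalization bound $\sqrt{d/n}$ whenever $K\le s/d$.
\end{remark}

We now show that the floor cannot be lowered. We allow a more powerful kind of protocol. In each of $R$ \emph{steps}, all workers simultaneously broadcast $b$ bits each. These are arbitrary functions of their own data, the earlier broadcasts and public coins. Worker~1 then outputs a point. A round of LocalTrim consists of two such steps.

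\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $C$ for which the following holds. Let $K\ge2$, $R,b\ge1$, $L=CR\log(RKb)$, and $s\ge d\ge L^6$. There is a convex body $\W$ of diameter at most $2\sqrt d$ such that, for every protocol, some dataset of convex $1$-Lipschitz losses $f_j:\W\to[0,1]$ makes the output satisfy
\[
f(\w)-f^*\ \ge\ \frac{d}{sL^7}
\]
with probability at least $1/10$. On this event, $\w$ is not a $(\zeta,\epsilon)$-solution for any $\zeta+\epsilon<d/(sL^7)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

\begin{remark}
On these instances, Theorem~\ref{thm:main} with $\epsilon=1/n$ and constant $\delta$ has $\Lambda=O(\log n)$ and uses $O(\log^3n)$ rounds. So the two theorems match up to powers of $\log n$. With polylogarithmically many rounds, messages of $\tilde O(d)$ bits already reach the optimal floor. Sending Hessians, or any other polynomial amount of information, gains at most logarithmic factors in the worst case.
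\end{remark}

\section{Conclusion}

With randomly partitioned data and polylogarithmically many rounds, the error floor of convex learning is $\tilde\Theta(d/s)$. Reaching it requires no regularity of the losses, and going below it requires further assumptions or many more rounds. Our result is theoretical. The exponent of $\Lambda$ is large and has not been optimized, and we report no experiments. It remains open whether the same guarantee holds when weights may only be lowered, and whether a simpler trimming rule would suffice.

\appendix

\section{Auxiliary Lemmas and their Proofs}\label{app:aux}

Throughout the appendices, $\gamma=\Lambda^{-4}$. The parameters satisfy
\begin{equation}\label{eq:rel}
\gamma\Lambda^2\eta=\xi\qquad\text{and}\qquad \frac{d\Lambda^2}{\gamma^2m}=O(\xi).
\end{equation}
The constants hidden in $O(\cdot)$ do not depend on $C_0$. We choose $C_0$ last, so that $\Lambda$ exceeds any of them. The probabilistic tools are Lemmas \ref{lem:bounded}--\ref{lem:tail} in Appendix~\ref{app:conc}.

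\subsection{Proof of Lemma~\ref{lem:dual}}

(a) For $\x\in\W$, the value $F(\x;\w,\tau)$ is the supremum of $A(\x)-A(\w)-\tau\beta$ over $u\in[0,1]^S$ and $\nu\ge0$. The point $\x=\w$ satisfies the constraints indexed by $U$ strictly. By Lagrange duality there is a saddle point $(\w';u,\nu)$. So $\w'$ minimizes $A$, and
\[
\tau\beta+\big(A(\w)-A(\w')\big)=v\tau .
\]
Both terms on the left are nonnegative, which proves (a).

(b) Let $F(\x;\w',\sigma)<\infty$. Put $\Delta_j=f_j(\x)-f_j(\w')$ and $r_j=\Delta_j-\ip{\nabla f_j(\w')}{\x-\w'}\ge0$. We have
\[
\max\{\Delta_j,-\sigma\}\ge u_j\Delta_j+u_j(-\Delta_j-\sigma)_+-(1-u_j)\sigma,
\qquad 0\ge\nu_j(\Delta_j-\sigma).
\]
First-order optimality of $\w'$ gives $A(\x)-A(\w')\ge P_S[u_jr_j]$. Adding these inequalities,
\begin{equation}\label{eq:low}
F(\x;\w',\sigma)\ \ge\ P_S\big[u_j\big(r_j+(-\Delta_j-\sigma)_+\big)\big]-\sigma\beta\ \ge\ -v\sigma .
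\end{equation}

(c) Take $\sigma=\tau$. The average in \eqref{eq:low} is then at most $2\eta\tau$. For $j\in S$ we have $\Delta_j\le\tau$, so $|\Delta_j-\varphi_j|=(-\Delta_j-\tau)_+$. Hence $\rho_j\le u_j(r_j+(-\Delta_j-\tau)_+)+(1-u_j)\tau$, and $P_S\rho\le3\eta\tau$. \qed

\subsection{Proof of Lemma~\ref{lem:corr}}

Divide the losses by $\tau$, so that $\tau=1$. For $\bv\in V$ write $y_j(\bv)=\ip{\g_j}{\bv}$ and $\varphi_j=\varphi_j(\w+\bv;\w,1)$. We assume the conclusion of Lemma~\ref{lem:net} for the random tests, of Lemma~\ref{lem:tail} for each batch, and of Lemma~\ref{lem:bounded} in Step~4. Together these fail with probability $O(\Lambda^2)e^{-\Lambda/3}$.

\paragraph{Step 1: The tests remove few samples.}
By \eqref{eq:hyp} and \eqref{eq:round}, $P\min\{|y-\varphi|,1\}\le5\eta$ for all $\bv\in V$. As $|\varphi|\le1$,
\begin{equation}\label{eq:prob}
P\mathbf 1\{|y(\bv)|>2\}\le5\eta\qquad(\bv\in V).
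\end{equation}
Every test vector lies in $V$, because $V$ is convex and contains $\mathbf 0$. So each test removes at most a $5\eta$ fraction of the samples, and $P(1-\theta)=O(\Lambda^2\eta)$ at all times. For $a\ge2$ we have $|[y]_a-\varphi|\le(a+1)\min\{|y-\varphi|,1\}$. Using also $|P\varphi|\le2\eta$, we get at all times, for $\bv\in V$ and $2\le a\le a_0$,
\begin{equation}\label{eq:bulk}
P\big|\theta[y]_a-\varphi\big|=O(\Lambda^2\eta),\qquad\big|P\,\theta[y]_a\big|=O(\Lambda^2\eta).
\end{equation}

\paragraph{Step 2: The upper tail.}
Let $\bv\in V^\circ$. By convexity and \eqref{eq:round}, $y_j(\bv)\le1+\eta\le2$ for all $j\in S^\circ$. Lemma~\ref{lem:tail}(a) for the batch $S^\circ$, followed by \eqref{eq:prob}, gives
\begin{equation}\label{eq:upper}
P\,\theta(y-4)_+=O(\xi),\qquad P\,\theta(y-2)_+=O(\eta)\qquad(\bv\in V^\circ).
\end{equation}
These bounds persist, since flags only decrease.

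\paragraph{Step 3: Each phase halves the lower tail.}
Define $\ell(\theta)=\max_{\bv\in V^\circ}P\,\theta(-y-2)_+$. After the random tests, $\theta|y|\le H$ by Lemma~\ref{lem:net}, so $\ell\le5\eta H$. The identity $(-y-2)_+=-y+[y]_2+(y-2)_+$, with \eqref{eq:bulk} and \eqref{eq:upper}, shows that
\begin{equation}\label{eq:ell}
\ell(\theta)\le\max_{\bv\in V^\circ}P[-\theta y]+O(\Lambda^2\eta).
\end{equation}
Fix a phase. Let $\theta^i$ be the flags after $i$ of its tests, and let $\ell=\ell(\theta^0)$. For $0\le i\le J$ put
\[
B_i(\z)=P\big[\theta^i\min\{-y(\z),a_i\}\big],\qquad b_i=2^i\max_{\z\in2^{-i}V^\circ}B_i(\z).
\]
By \eqref{eq:bulk}, $b_0=O(\Lambda^2\eta)$. On $2^{-J}V^\circ$ we have $\theta|y|\le1$, so the cap $a_J=4$ is inactive and $b_J=\max_{\bv\in V^\circ}P[-\theta^Jy]$. We claim that
\begin{equation}\label{eq:rec}
b_{i+1}\le b_i+O(\gamma\ell+\eta).
\end{equation}

Let $r=2^{-i-1}$ and $\z=r\bv$ with $\bv\in V^\circ$. By Lemma~\ref{lem:tail}(b),
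\[
|\widehat B_i(\z)-B_i(\z)|=r\,\big|(P-P_S)\,\theta^i(-y(\bv)-a_i/r)_+\big|=r\,O(\gamma\ell+\xi).
\]
Since $\z_i$ maximizes $\widehat B_i$, we get $B_i(\z)\le B_i(\z_i)+r\,O(\gamma\ell+\xi)$.

The test at $\z_i$ removes at most a $5\eta$ fraction of the samples. So by \eqref{eq:upper},
\[
P\big[(\theta^i-\theta^{i+1})\,y(\z)_+\big]\le r\big(4\cdot5\eta+O(\xi)\big)=r\,O(\eta).
\]
A sample that this test removes contributes at least $-y_j(\z)_+$ to each of the two averages $B_i(\z)$ and $B_i(\z_i+\z)-B_i(\z_i)$. A sample that survives has $|y_j(\z_i)|\le3$. It therefore contributes at least $\min\{-y_j(\z),a_i-3\}$ to each of them, and $a_i-3=a_{i+1}$. This gives two bounds:
\begin{align*}
B_{i+1}(\z)&\le B_i(\z)+r\,O(\eta)\le B_i(\z_i)+r\,O(\gamma\ell+\eta),\\
B_{i+1}(\z)&\le B_i(\z_i+\z)-B_i(\z_i)+r\,O(\eta).
\end{align*}
When we average them, $B_i(\z_i)$ cancels. Also $\z_i+\z\in2rV^\circ$, so $B_i(\z_i+\z)\le2rb_i$. Hence $B_{i+1}(\z)\le rb_i+r\,O(\gamma\ell+\eta)$, which is \eqref{eq:rec}.

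Summing \eqref{eq:rec} and using \eqref{eq:ell},
\[
\ell(\theta^J)\le O(J\gamma)\,\ell+O(\Lambda^2\eta)\le\ell/2+O(\Lambda^2\eta).
\]
After $J\ge\log_2H$ phases, the final flags satisfy $\ell(\theta)=O(\Lambda^2\eta)$.

\paragraph{Step 4: Accuracy of the new model.}
Let $\x=\w+\bv\in\K$ lie in the domain of $F'(\cdot;\w,1)$. Then $\bv\in V^\circ$, and with $S$ the last batch,
\[
F'(\x;\w,1)-P\varphi=(P-P_S)(\theta y-\varphi).
\]
Split
\[
\theta y-\varphi=\big(\theta[y]_4-\varphi\big)+\theta(y-4)_+-\theta(-y-4)_+ .
\]
For the first term use Lemma~\ref{lem:bounded} and \eqref{eq:bulk}. For the other two use Lemma~\ref{lem:tail}(b), with \eqref{eq:upper} and Step~3 respectively. Each term contributes $O(\gamma\Lambda^2\eta+\xi)=O(\xi)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The counts of rounds and bits follow from Section~\ref{sec:alg}. Below we use Lemma~\ref{lem:corr} once per stage and Lemma~\ref{lem:bounded} a constant number of times per stage. In the latter, the functions are divided by $\tau_t$, and the anchors are among the parameters over which the bound is uniform. So the anchors may depend on the batch. The total failure probability is $O(\Lambda^3)e^{-\Lambda/3}\le\delta$. We assume that no failure occurs.

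Let $-v_t\tau_t$ be the minimum value of $F_t(\cdot;\w_{t-1},\tau_t)$. We prove by induction that, for universal constants $C_1,C_2\ge2$,
\begin{align}
&v_t\le C_2(t+1)\xi,\tag{I$_t$}\\
&|F_t(\x;\w_t,\tau_t)-P\varphi(\x;\w_t,\tau_t)|\le C_1\xi\tau_t\qquad\text{for all }\x\in\K_t.\tag{II$_t$}
\end{align}
The constants are chosen in the order $C_1,C_2,C_0$. Both claims hold for $t=0$, since $\bc_0=\mathbf 0$ and every loss varies by at most $\Gamma D=\tau_0/s\le\xi\tau_0$ on $\W$.

\paragraph{Consequences of the claims.}
Claim (I$_t$) gives $v_t\le C_2\eta/\Lambda\le\eta$. Lemma~\ref{lem:dual}(c) and Lemma~\ref{lem:bounded} then give
\begin{equation}\label{eq:lin}
P\rho(\x;\w_t,\tau_t)\le4\eta\tau_t\qquad(\x\in\K_t).
\end{equation}
Write $\tau=\tau_t$ and $F=F_t(\cdot;\w_t,\tau)$. By Lemma~\ref{lem:dual}(b), $|F|\le\eta\tau$ on $\K_t$. So (II$_t$) gives $|P\varphi|\le2\eta\tau$ there, and \eqref{eq:hyp} holds. The set $\K_t$ is a convex body, since it contains all points of $\W$ near $\w_t$.

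We will use the following observation twice.
\begin{quote}
$(*)$ Let $G$ be convex, with $G(\w_t)=0$ and with domain contained in that of $F$. If $G\ge F-\eta\tau/4$ on $\K_t$, then every $\x$ with $G(\x)\le\eta\tau/2$ lies in $\K_t$.
\end{quote}
Indeed, otherwise $\eta\tau<F(\x)<\infty$. By continuity, some $\x'$ between $\w_t$ and $\x$ has $F(\x')=\eta\tau$. Then $\x'\in\K_t$, so $G(\x')\ge3\eta\tau/4$. But convexity gives $G(\x')\le\eta\tau/2$.

\paragraph{Proof of (I$_{t+1}$).}
Write $F'=F_{t+1}(\cdot;\w_t,\tau)$, $S=S_t$ and $S'=S_{t+1}$. The domain of $F'$ lies in that of $F$, because $U_t\subseteq U_{t+1}$. By Lemma~\ref{lem:corr} and (II$_t$), for $\x\in\K_t$ in the domain of $F'$,
\begin{equation}\label{eq:close}
e(\x)\triangleq F'(\x)-P\varphi(\x;\w_t,\tau)=O(\xi\tau),\qquad|F'(\x)-F(\x)|=O(C_1\xi\tau).
\end{equation}
So $(*)$ applies to $G=F'$. Since
\[
F'(\w_{t+1})\le F_{t+1}(\w_{t+1};\w_t,\tau/2)=-v_{t+1}\tau/2\le0,
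\]
we have $\w_{t+1}\in\K_t$. Let $\Delta_j=f_j(\w_{t+1})-f_j(\w_t)$ and
\[
\psi_j=\max\{\Delta_j,-\tau/2\}-\max\{\Delta_j,-\tau\}\in[0,\tau/2].
\]
Then $-v_{t+1}\tau/2=F'(\w_{t+1})+P_{S'}\psi$. In particular $P_{S'}\psi\le-F'(\w_{t+1})\le2\eta\tau$. By Lemma~\ref{lem:bounded}, applied to $S'$ and then to $S$, the averages $P_{S'}\psi$, $P\psi$ and $P_S\psi$ agree up to $O(\xi\tau)$. The point $\w_{t+1}$ lies in the domain of $F_t(\cdot;\w_t,\tau/2)$. Therefore
\begin{align*}
-v_{t+1}\tau/2&\ge F(\w_{t+1})+P_S\psi-O(C_1\xi\tau)\\
&=F_t(\w_{t+1};\w_t,\tau/2)-O(C_1\xi\tau)\ \ge\ -v_t\tau/2-O(C_1\xi\tau),
\end{align*}
where the last step is Lemma~\ref{lem:dual}(b). So $v_{t+1}\le v_t+O(C_1\xi)$. This proves (I$_{t+1}$) for a suitable $C_2$, and with it \eqref{eq:lin} at stage $t+1$.

\paragraph{Proof of (II$_{t+1}$).}
Let $\x\in\K_{t+1}$. By \eqref{eq:sub},
\[
F'(\x)\le F_{t+1}(\w_{t+1};\w_t,\tau/2)+F_{t+1}(\x;\w_{t+1},\tau/2)\le\eta\tau/2 .
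\]
So $\x\in\K_t$ by $(*)$. Define
\[
\chi_j=\varphi_j(\x;\w_{t+1},\tau/2)-\varphi_j(\x;\w_t,\tau)+\varphi_j(\w_{t+1};\w_t,\tau).
\]
Without clipping, the three terms would cancel. So $|\chi_j|$ is at most the sum of the three clipping errors. It is also at most $3\tau$. Hence it is at most six times the sum of the three corresponding values of $\rho_j$. By \eqref{eq:lin} at stages $t$ and $t+1$, $P|\chi|=O(\eta\tau)$. Now
\[
F_{t+1}(\x;\w_{t+1},\tau/2)-P\varphi(\x;\w_{t+1},\tau/2)=e(\x)-e(\w_{t+1})+(P_{S'}-P)\chi .
\]
This is $O(\xi\tau)$ by the first part of \eqref{eq:close} and Lemma~\ref{lem:bounded}. The constant here does not depend on $C_1$ or $C_2$, so (II$_{t+1}$) holds for a suitable $C_1$.

\paragraph{The final weights.}
Take $t=T$, and let $G$ be the local objective of the model $(\mathbf 0,[n],[n])$ with anchor $\w_T$ and width $\tau=\tau_T$. Its domain lies in that of $F$, and on its domain $G=P\varphi(\cdot;\w_T,\tau)$. By (II$_T$), observation $(*)$ applies. So a minimizer of $G$ lies in $\K_T$, and
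\[
\min G\ge-v_T\tau-C_1\xi\tau\ge-2\eta\tau .
\]
Apply Lemma~\ref{lem:dual}(a) to this model and put $\tilde q_j=u_j/n+\nu_j\ge0$. Then
\[
\sum_j\Big|\tilde q_j-\frac1n\Big|\le2\eta,\qquad
\sum_j\tilde q_jf_j(\w_T)-\min_{\x\in\W}\sum_j\tilde q_jf_j(\x)\le2\eta\tau_T .
\]
The total weight is within $2\eta\le1/2$ of $1$. After normalizing, we get a probability vector $q$ with $\sum_j|q_j-1/n|\le4\eta$, for which the gap is at most $4\eta\tau_T\le\tau_T\le\epsilon/2$. Undoing the smoothing completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We reduce from tree pointer jumping. Take a complete $N$-ary tree of depth $k$. For $i\in[k]$, \emph{layer} $i$ assigns to each node $p$ of depth $i-1$ one of its children $\pi_i(p)$. Each leaf carries a bit. Following the pointers from the root gives a path $p_0,\dots,p_k$, and the task is to output the bit at $p_k$. There are $k+1$ players. Player $i\le k$ sees everything except layer $i$, and player $k+1$ sees everything except the leaf bits. They write on a blackboard once each, in order, and the last player gives the answer.

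Viola and Wigderson \cite{vw} proved that every randomized protocol with error at most $1/3$ writes at least $N/(k+1)^{O(k)}$ bits.

Let $h=\lceil\log_2(10K(R+1))\rceil$ and $k=(R+1)h$. Choose $N=RKb\,(k+1)^{O(k)}$ so that their bound exceeds $RKb+2$. By the minimax principle, there is an input distribution $\mu$ on which every protocol with $RKb+2$ bits succeeds with probability less than $2/3$. Put $\lambda=R\log(RKb)$. Then $k=O(\lambda)$ and $\log N=O(\lambda^2)$.

\paragraph{One chain.}
Let $\alpha=1/(12k)$. Assign unit vectors $\e_p\in\R^{d_0}$ to the nodes so that $|\ip{\e_p}{\e_{p'}}|\le\alpha$ for $p\ne p'$. Random sign vectors show that $d_0=O(\alpha^{-2}k\log N)=O(\lambda^5)$ suffices. A \emph{chain} has variables $\x_1,\dots,\x_k$ in the unit ball of $\R^{d_0}$. With the constant $\x_0=\e_{p_0}$, its $i$-th loss is
\[
\frac12\max_{p\text{ of depth }i-1}\big(\ip{\e_p}{\x_{i-1}}-\ip{\e_{\pi_i(p)}}{\x_i}-2\alpha\big)_+ .
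\]
This loss is convex and $1$-Lipschitz, takes values in $[0,1]$, and depends on layer $i$ only. All $k$ losses vanish when $\x_i=\e_{p_i}$ for every $i$.

Call the chain \emph{solved} if all its losses are at most $\alpha/2$. In that case $\ip{\e_{p_i}}{\x_i}\ge\ip{\e_{p_{i-1}}}{\x_{i-1}}-3\alpha$ for each $i$, so $\ip{\e_{p_k}}{\x_k}\ge3/4$. No other leaf has this property, since $\|\e_p+\e_{p'}\|^2\le2+2\alpha<9/4$. So a solved chain reveals $p_k$.

\paragraph{The dataset.}
We have $kd_0=O(\lambda^6)\le d$ when $C$ is large. Use $M=\lfloor d/(kd_0)\rfloor$ chains on disjoint coordinates, each with its own pointers. Let $\W$ be the product of all the unit balls, with $[-1,1]$ for each unused coordinate. Include $r=\lfloor K/2\rfloor\ge K/3$ copies of each loss. This makes $Mkr\le dK/2\le n$ samples, and the remaining samples have zero loss. Then $f^*=0$.

An unsolved chain adds at least $r\alpha/(2n)\ge\alpha/(6s)$ to $f$. If at least $M/10$ chains are unsolved, then
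\[
f(\w)\ge\frac{M\alpha}{60s}\ge\frac{d}{1440\,k^2d_0\,s}\ge\frac{d}{sL^7}.
\]
Suppose the theorem fails. Then some protocol, on every such dataset, solves at least $9M/10$ chains with probability at least $9/10$.

\paragraph{The simulation.}
The players receive an input from $\mu$. With public coins, they place its pointers in a uniformly random chain, draw the other chains independently from $\mu$, and draw the partition and the protocol's coins. The index of the special chain is independent of the dataset, the partition and those coins. So this chain is solved with probability at least $0.81$.

Split its layers into $R+1$ consecutive blocks of $h$ layers. A given worker holds $h$ given samples with probability at most $K^{-h}$. So it holds a copy of every loss of a given block with probability at most $(r/K)^h\le2^{-h}$. Hence, with probability at least $1-K(R+1)2^{-h}\ge0.9$, every worker lacks some layer in every block.

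On this event the players can run the protocol. A worker's message in step $t\le R$ is written by the player of the first layer in block $t$ that this worker lacks. That player knows all of the worker's data, and all messages of earlier steps are already on the blackboard. In the same way, a player of block $R+1$ computes the output of worker~1. This player decodes the leaf and writes its bit, which the last player repeats.

The simulation writes at most $RKb+2$ bits and succeeds with probability at least $0.81-0.1>2/3$. This contradicts the choice of $\mu$. The last sentence of the theorem follows from the inequality in the proof of Corollary~\ref{cor}. \qed

\section{Concentration Inequalities}\label{app:conc}

Let $S$ be a fresh batch, and let $\psi$ be fixed with $|\psi_j|\le10$. Its variance is at most $10P|\psi|$. By Bernstein's inequality, for $u\ge1$ and with probability at least $1-2e^{-u}$,
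\[
|(P-P_S)\psi|\le\frac\gamma2P|\psi|+O\Big(\frac u{\gamma m}\Big).
\]
The same bound for $|\psi|$ gives $P|\psi|\le2P_S|\psi|+O(u/(\gamma m))$. So with probability at least $1-4e^{-u}$,
\begin{equation}\label{eq:bern}
|(P-P_S)\psi|\le\gamma\min\{P|\psi|,P_S|\psi|\}+O\Big(\frac u{\gamma m}\Big).
\end{equation}

\subsection{Bounded functions}

\begin{lemma}\label{lem:bounded}
Consider a family of functions $\psi:[n]\to[-10,10]$ that is fixed before $S$ is drawn and is parametrized by at most three points of $\W$. Suppose each $\psi_j$ is $(e^\Lambda/D)$-Lipschitz in each point. With probability at least $1-e^{-\Lambda/3}$, all members of the family satisfy
\[
|(P-P_S)\psi|\le\gamma\min\{P|\psi|,P_S|\psi|\}+O(\xi).
\]
\end{lemma}
\begin{proof}
The family has a $\xi$-net in the maximum norm of size $e^{O(d\Lambda)}$. Apply \eqref{eq:bern} to the net with $u=O(d\Lambda)$, and use \eqref{eq:rel}.
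\end{proof}

All the families we use are built from $f_j/\tau$, $\nabla f_j/\tau$, $\g_j$ and fixed flags by inner products with differences of points, sums and clipping. After smoothing, their Lipschitz constants are $O((\Gamma D/\epsilon)^2)/D$, so the lemma applies.

\subsection{Unbounded linear functions}

For functions as large as $H$, the argument above would lose a factor $H\ge d$. The random tests avoid this loss, because they make the covering numbers of $V$ small at large scales. Let $\omega=6\log_2(2n)$, so that $H=10\omega d$ and $\omega\le\Lambda$. Let $|\bv|_\infty$ be the maximum of $|\ip{\g_j}{\bv}|$ over the samples that survive the random tests, or zero if none does.

\begin{lemma}\label{lem:net}
With probability at least $1-e^{-\Lambda/3}$, the following hold. For every $h>0$, the set $V$ has an $h$-net for $|\cdot|_\infty$ of size at most $2e^{2\omega d/h}$. Moreover $|\bv|_\infty\le H$ for all $\bv\in V$.
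\end{lemma}
\begin{proof}
Let $\mu$ be the uniform distribution on $V$. A sample with $\mu\{\z:|\ip{\g_j}{\z}|\le3\}<2/3$ survives with probability at most $(2/3)^\Lambda$. So, except with probability $n(2/3)^\Lambda\le e^{-\Lambda/3}$, no such sample survives.

Borell's lemma \cite{borell} states that if $\mu$ is log-concave and $A$ is a symmetric convex set with $\mu(A)\ge2/3$, then $\mu(\R^d\setminus tA)\le2^{-t/2}$ for $t>1$. Hence every survivor has $\mu\{|\ip{\g_j}{\z}|>\omega\}\le1/(2n)$. The set $Z=\{\z\in V:|\z|_\infty\le\omega\}$ therefore has at least half the volume of $V$.

Suppose $\bv_1,\dots,\bv_N\in V$ are at pairwise distances greater than $h$, and let $r=2\omega/h$. The sets $r\bv_i+Z$ are disjoint and lie in $(1+r)V$. Comparing volumes gives $N\le2(1+r)^d\le2e^{2\omega d/h}$. A maximal such family is an $h$-net.

For $h=2\omega d$ we get $N\le2e<6$. So the six points $i\bv/5$, $0\le i\le5$, cannot be at pairwise distances greater than $h$. This means $|\bv|_\infty\le5h=H$.
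\end{proof}

\begin{lemma}\label{lem:tail}
Assume the conclusion of Lemma~\ref{lem:net}. Let $\theta$ be the flags at any time after the random tests, and let $S$ be a fresh batch drawn at that time. For $\bv\in V$ and $y_j=\pm\ip{\g_j}{\bv}$, put
\[
I(a)=P\,\theta(y-a)_+,\qquad\widehat I(a)=P_S\,\theta(y-a)_+ .
\]
With probability at least $1-e^{-\Lambda/3}$, the following hold for all $\bv\in V$, both signs, and all $a\ge1$.
\begin{enumerate}
\item[(a)] $I(a)\le(1+4\gamma)\widehat I\big((1-2\gamma)a\big)+O(\xi)$, and the same holds with $I$ and $\widehat I$ exchanged.
\item[(b)] $|I(a)-\widehat I(a)|\le O(\gamma)\,I(a/2)+O(\xi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $0\le i\le J$, take a $\gamma2^i$-net of $V$ from Lemma~\ref{lem:net}. For a net point $\bv'$, there are at most $2(n+1)$ distinct sets of the form $\{j:\theta_j=1,\ \pm\ip{\g_j}{\bv'}>h'\}$ with $h'\in\R$. Apply \eqref{eq:bern} to the indicators of all these sets, with $u=O(\omega d/(\gamma2^i)+\Lambda)$ at scale $i$. The total failure probability is at most $4(J+1)e^{-\Lambda}\le e^{-\Lambda/3}$.

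Let $1\le h\le H$. Choose $i$ with $2^i\le h<2^{i+1}$, and let $y'$ correspond to the point of the $i$-th net closest to $\bv$. Among samples with $\theta_j=1$,
\[
\{y>h\}\subseteq\{y'>(1-\gamma)h\}\subseteq\{y>(1-2\gamma)h\}.
\]
Also $\Lambda\le1/\gamma\le10\omega d/(\gamma h)$, so $u=O(\omega d/(\gamma h))$. Therefore
\[
P\,\theta\mathbf 1\{y>h\}\le(1+\gamma)P_S\,\theta\mathbf 1\{y>(1-2\gamma)h\}+O\Big(\frac{d\Lambda}{\gamma^2mh}\Big),
\]
and the same holds with $P$ and $P_S$ exchanged. The left side vanishes for $h\ge H$. Integrate over $a\le h\le H$. The last term contributes $O(d\Lambda^2/(\gamma^2m))=O(\xi)$, and $(1+\gamma)/(1-2\gamma)\le1+4\gamma$. This proves (a).

By (a),
\[
\frac{I\big(a/(1-2\gamma)\big)}{1+4\gamma}-O(\xi)\ \le\ \widehat I(a)\ \le\ (1+4\gamma)I\big((1-2\gamma)a\big)+O(\xi).
\]
The function $I$ is convex, nonincreasing and nonnegative, so on $[3a/4,\infty)$ it is Lipschitz with constant $4I(a/2)/a$. Both values of $I$ in the display are thus within $O(\gamma)I(a/2)$ of $I(a)$. This proves (b).
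\end{proof}

\end{document}
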